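\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Prob}}
\newcommand{\cq}{\mathsf{cq}}
\newcommand{\rcpt}{\mathsf{rcpt}}
\newcommand{\SCH}{\mathsf{SCH}_{\mathrm{avg}}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\oB}{\overline{\mathcal{B}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Qmix}{Q_{\mathrm{mix}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Stability Proof For Opportunistic 2-Flow Network Coding With I.I.D.\ Channel Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a base station that serves two clients over a broadcast erasure channel with feedback, i.i.d.\ arrivals, and i.i.d.\ channel quality. Kuo and Wang showed that seven XOR-based operations and a virtual-queue scheduler give a sublinear stability region matching the Shannon capacity, header overhead being ignored. Their central result is a stability theorem for acyclic stochastic processing networks with one activity per slot, random 0/1 service outcomes, and positive consumption probabilities.

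We prove that theorem, for the same scheduler, from one counting inequality and one supermartingale. The argument also covers the boundary of the stability region and bounds the expected backlog by $O(\sqrt t)$. We then derive the match with capacity without appealing to an existing capacity theorem. Channels on which a client sometimes has zero reception probability are included, provided ties are broken in favor of fewer input queues.
\end{abstract}

\section{Introduction}

Inter-session network coding (INC) turns overheard packets into throughput \cite{COPE}. Suppose that a source $s$ has a packet $X$ for client $d_1$ and a packet $Y$ for client $d_2$, and that each packet has reached only the wrong client. One broadcast of $X+Y$ can then serve both. For fixed channel quality, this idea achieves capacity \cite{GT}. For varying channel quality, Kuo and Wang \cite{KW,KW2} add two further operations and schedule the resulting seven by a rule called $\SCH$.\footnote{All statement numbers and comparisons refer to the version \cite{KW}.}

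The queues of their scheme form a stochastic processing network (SPN) with random departure. Its optimality rests on two results. {\bf Stability} \cite[Proposition~4]{KW}: $\SCH$ keeps the queues of such an SPN sublinear whenever the flow-conservation law has an interior solution. {\bf Capacity} \cite[Proposition~5]{KW}: for the seven operations, the resulting region matches the block-code capacity.

The first result is the difficult one. $\SCH$ chooses an activity by looking at signed virtual queues. If an actual input queue is empty, the slot is lost, but the virtual queues are updated anyway. The virtual and actual systems therefore separate, and a lost slot upstream may cause further losses downstream. To control this, \cite{KW} inserts two intermediate queue processes between the two systems and analyzes their null activities and deficits. That analysis takes nine lemmas and seven claims, including an excursion decomposition and a reflection estimate based on the central limit theorem.

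We compare the two systems directly. The key observation is that \emph{each slot lost because queue $k$ is empty raises the actual length of queue $k$, relative to its virtual length, by at least a fixed amount.} Apart from martingale noise, only slots lost at upstream queues can undo this gain. Looking at the last slot lost at queue $k$ therefore bounds the number of all such slots. This leads to three contributions.

{\em Contribution 1:} We prove the stability theorem with two short lemmas, one deterministic and one probabilistic. Neither uses intermediate queues or an earlier SPN stability theorem.

{\em Contribution 2:} The same proof needs no interior solution and only a second moment of the arrivals. It sharpens $o(t)$ to $O(\sqrt t)$, the best possible order for this class of SPNs.

{\em Contribution 3:} We give a self-contained proof of the capacity result, which \cite{KW} obtains from the linear program of \cite{WH}. We reprove the outer bound of \cite{HS} and turn it into a schedule by cutting an interval into pieces.

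Section~\ref{sec:model} gives the model and reviews earlier work. Sections~\ref{sec:inc} and~\ref{sec:sch} treat the code and the scheduler, both of which are due to \cite{KW}. Section~\ref{sec:comb} joins them, and Section~\ref{sec:concl} concludes. The stability proof consists of Section~\ref{sec:sch} and Appendices~\ref{app:path} and~\ref{app:max}, and can be read on its own.

\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{The Broadcast Erasure Channel}\label{sec:channel}

Whenever $i$ and $j$ index clients, $\{i,j\}=\{1,2\}$. Packets are elements of a finite field.

{\em Arrivals:} The numbers of new packets of the two sessions in slot $t$ form a vector $\ve a(t)$. These vectors are i.i.d.\ and independent of the channel, with mean $\ve R=(R_1,R_2)^\tran$ and finite second moment.

{\em Channel:} In slot $t$ the source observes the channel quality $\cq(t)$ and sends one packet $W(t)$. It then learns the set $\rcpt(t)$ of clients that received the packet. The pairs $(\cq(t),\rcpt(t))$ are i.i.d.\ and independent of the messages. The quality takes finitely many values $c$, with probabilities $f_c>0$. Under quality $c$, client $d_i$ receives with probability $p_i(c)$, and at least one client receives with probability $p_\vee(c)$. Thus $d_j$ alone receives with probability $p_\vee(c)-p_i(c)$.

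{\em Block codes:} A code of length $\ell$ carries independent uniform messages $M_1,M_2$ of $m_1,m_2$ packets. The packet $W(t)$ is any function of the messages, $\cq(t)$, and the earlier qualities and reception sets. A pair $\ve R$ is achievable if some sequence of codes has $\ell\to\infty$, $m_i/\ell\to R_i$, and vanishing error probability. The capacity region is the closure of the set of achievable pairs.

As in \cite{KW}, headers and control messages are not charged against the rate. We formalize this by letting both clients know the past qualities and reception sets. Our outer bound holds a fortiori if they know less.

\subsection{Existing Results on INC Design}

Wang and Han \cite{WH} describe the capacity region by a linear program. Heindlmaier and Saeedi Bidokhti \cite{HS} treat Markov channels and describe the region by four rate inequalities, which they match by a max-flow min-cut analysis. They also prove strong stability inside the region for a different scheduler, which uses the actual queues of the two-client network. That result does not concern $\SCH$ or general SPNs.

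Steps 1 and 2 of Appendix~\ref{app:cap} follow \cite[Remark~1 and Section~V-A]{HS}, and we claim no novelty for them. The idea of reading a schedule from the parameters of the outer bound is also in \cite{HS}. Step 3 is a direct construction of this kind.

\subsection{Existing Results on SPNs}

Scheduling by signed virtual queues comes from the deficit max-weight algorithm of Jiang and Walrand \cite{JW}. Huang and Neely \cite{HN} use perturbed weights instead. Both works assume deterministic departure. For matching systems, Nazari and Stolyar \cite[Proposition~3]{NS} bound the actual queues pathwise by signed virtual ones; see also \cite{Mat}. Their policy stores an infeasible activity and executes it later, whereas $\SCH$ discards it.

Our tools are classical: the quadratic drift of max-weight scheduling \cite{TE,Neely}, and looking back to the last time a queue was empty \cite{Loynes}. The new step is the count of discarded activities in Lemma~\ref{lem:path}.

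\section{The 7-Operation INC Solution}\label{sec:inc}

\subsection{Encoding}

The source keeps five queues, $Q^1_\emptyset$, $Q^2_\emptyset$, $\Qmix$, $Q^1_{\{2\}}$, and $Q^2_{\{1\}}$. New session-$i$ packets join $Q^i_\emptyset$. The operations of \cite{KW} are as follows. Each uses one entry, say the oldest, from each of its input queues.

\begin{itemize}
\item {\sc Non-Coding-$i$} (NC$i$) sends a packet of $Q^i_\emptyset$, which leaves that queue if anyone receives it. If only $d_j$ does, the packet joins $Q^i_{\{j\}}$.
\item {\sc Premixing} (PM) sends $X+Y$, with $X$ from $Q^1_\emptyset$ and $Y$ from $Q^2_\emptyset$. If anyone receives the sum, both packets move to $\Qmix$ as a single entry.
\item {\sc Reactive-Coding} (RC) uses an entry $(X,Y)$ of $\Qmix$. It sends $P=Y$ if only $d_1$ received $X+Y$, and $P=X$ otherwise. The entry leaves if anyone receives $P$. If only $d_j$ does, $P$ joins $Q^i_{\{j\}}$. There is one exception: if both clients received $X+Y$ and only $d_1$ receives $P$, then $Y$ is inserted in place of $P$.
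\item {\sc Degenerate-XOR-$i$} (DX$i$) sends an entry of $Q^i_{\{j\}}$, which leaves if $d_i$ receives it.
\item {\sc Classic-XOR} (CX) sends the sum of an entry of $Q^1_{\{2\}}$ and an entry of $Q^2_{\{1\}}$. The entry of $Q^i_{\{j\}}$ leaves if $d_i$ receives the sum.
\end{itemize}
Table~\ref{tab:flow} lists the resulting probabilities.

\begin{table}
\caption{Operations that fill and drain each queue, with their probabilities under quality $c$}\label{tab:flow}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
\hline
Queue & Filled by & Drained by\\
\hline
$Q^i_\emptyset$ & arrivals & NC$i$, PM: $p_\vee(c)$\\
$\Qmix$ & PM: $p_\vee(c)$ & RC: $p_\vee(c)$\\
$Q^i_{\{j\}}$ & NC$i$, RC: $p_\vee(c)-p_i(c)$ & DX$i$, CX: $p_i(c)$\\
\hline
\end{tabular}
\end{table}

\subsection{Decoding}

Each entry of $Q^i_\emptyset$, $\Qmix$, or $Q^i_{\{j\}}$ descends from exactly one session-$i$ packet. We call that packet \emph{pending}.

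\begin{lemma}\label{lem:dec}
Client $d_i$ can decode every session-$i$ packet that has arrived and is no longer pending.
\end{lemma}

{\em Proof:} Call $P$ a \emph{key} for a session-$i$ packet $U$ if $P=U$ or $d_i$ has received $P+U$. The packet sent by NC$i$ is its own key, and the packet sent by RC is a key for both $X$ and $Y$. Hence $d_i$ decodes its packet when it receives either kind of transmission.

If only $d_j$ receives it, the new entry of $Q^i_{\{j\}}$ is a key for the pending packet and is known to $d_j$. This also holds in the exceptional case, where $d_1$ computes $Y$ from $X$ and $X+Y$. Finally, when $d_i$ receives a DX$i$ or CX transmission, it obtains the entry of $Q^i_{\{j\}}$, because it knows the other summand if there is one. These are all the ways in which a packet stops being pending. \done

\section{The Scheduling Solution}\label{sec:sch}

\subsection{The SPN Model with Random Departure}\label{sec:spn}

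There are $K$ queues and $N$ service activities (SAs). SA $n$ has a set $\cI_n$ of input queues and a set $\cO_n$ of output queues. The network is acyclic, so we may number the queues such that
\begin{equation}\label{eq:order}
h\in\cI_n \text{ and } k\in\cO_n\quad\Longrightarrow\quad h<k.
\end{equation}
At most one SA runs per slot. The allowed service vectors thus form a nonempty set $\mathfrak X\subseteq\{\ve 0,\ve e_1,\dots,\ve e_N\}$, whose convex hull is denoted by $\Lambda$. SA $n$ can run only if every queue in $\cI_n$ has length at least 1.

Let $\mathcal F_t$ be the history before slot $t$. The pair $(\ve a(t),\cq(t))$ is independent of $\mathcal F_t$ and has a fixed law. The arrival vector $\ve a(t)\ge\ve 0$ has mean $\ve R$ and finite second moment. It adds $\cA\ve a(t)$ to the queues, where $\cA$ is a fixed nonnegative matrix. The quality takes finitely many values $c$, with probabilities $f_c>0$.

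Consumption and production are given by random $K\times N$ matrices $\cB^{\rm in}(t)$ and $\cB^{\rm out}(t)$ with entries in $\{0,1\}$. Their $n$-th columns are supported on $\cI_n$ and $\cO_n$, respectively. Given $\mathcal F_t$ and $\cq(t)=c$, their means are fixed matrices $\oB^{\rm in}(c)$ and $\oB^{\rm out}(c)$. Write $\cB=\cB^{\rm in}-\cB^{\rm out}$ and $\oB=\oB^{\rm in}-\oB^{\rm out}$. If $\ve x(t)$ is the executed service vector, the actual queue lengths satisfy $\ve Q(1)=\ve 0$ and
\begin{equation}\label{eq:Q}
\ve Q(t+1)=\ve Q(t)+\cA\ve a(t)-\cB(t)\ve x(t).
\end{equation}

\begin{definition}
The SPN is \emph{sublinearly stable} if $\EE\{Q_k(t)\}/t\to0$ for all $k$. The rate vector $\ve R$ is \emph{balanced} if there are $\ve s_c\in\Lambda$ with
\begin{equation}\label{eq:bal}
\cA\ve R=\sum_c f_c\,\oB(c)\,\ve s_c .
\end{equation}
\end{definition}

\subsection{The Scheduler}

$\SCH$ keeps real-valued virtual queue lengths, starting from $\ve q(1)=\ve 0$. In slot $t$ it selects a \emph{preferred} vector and updates them by
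\begin{align}
\ve x^*(t)&\in\arg\max_{\ve x\in\mathfrak X}\ \ve q(t)^\tran\,\oB(\cq(t))\,\ve x,\label{eq:mw}\\
\ve q(t+1)&=\ve q(t)+\cA\ve a(t)-\oB(\cq(t))\,\ve x^*(t).\label{eq:q}
\end{align}
Ties may be broken by any rule based on $\mathcal F_t$ and $\cq(t)$. Independent coins used for this purpose are included in $\mathcal F_t$.

We say that queue $k$ \emph{blocks} slot $t$ if it is an input queue of the preferred SA and $Q_k(t)<1$. If some queue blocks the slot, then $\ve x(t)=\ve 0$. Otherwise $\ve x(t)=\ve x^*(t)$.

We need one positivity condition.

{\em Condition (P):} Whenever SA $n$ is preferred under quality $c$, we have $\oB^{\rm in}_{k,n}(c)>0$ for all $k\in\cI_n$.

Assumption~3 of \cite{KW} requires this positivity for all $n$ and $c$, so it implies (P) under every tie-breaking rule. Let $\beta\in(0,1]$ be the smallest positive entry of the matrices $\oB^{\rm in}(c)$, or 1 if there is none.

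\subsection{Performance Analysis}

The following statement contains \cite[Proposition~4]{KW}.

\begin{proposition}\label{prop:spn}
Consider an SPN as in Section~\ref{sec:spn}, scheduled by $\SCH$. If $\ve R$ is balanced and (P) holds, there is a constant $C$ such that
\[
\EE\Big\{\max_{\tau\le t}\max_k Q_k(\tau)\Big\}\le C\sqrt t\qquad\text{for all }t\ge1.
\]
In particular, the SPN is sublinearly stable.
\end{proposition}

{\em Proof:} Subtracting \eqref{eq:q} from \eqref{eq:Q} and summing over time gives
\begin{equation}\label{eq:id}
\ve Q(t)=\ve q(t)+\ve w(t)+\sum_{\tau<t}\ve b(\tau),
\end{equation}
where
\begin{align*}
\ve w(t)&=\sum_{\tau<t}\big(\oB(\cq(\tau))-\cB(\tau)\big)\ve x(\tau),\\
\ve b(\tau)&=\oB(\cq(\tau))\big(\ve x^*(\tau)-\ve x(\tau)\big).
\end{align*}
Here $\ve w$ is the noise of the executed activities, and $\ve b(\tau)$ vanishes unless slot $\tau$ is blocked. Put
\[
Z(t)=\max_{\tau\le t}\max_k|q_k(\tau)+w_k(\tau)|.
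\]

\begin{lemma}\label{lem:path}
Under (P), on every sample path, for all $k$ and $\tau\le t$,
\[
Q_k(\tau)\le(1+1/\beta)^K\,(Z(t)+2).
\]
\end{lemma}

\begin{lemma}\label{lem:max}
If $\ve R$ is balanced, there is a constant $\sigma$ such that $\EE\{Z(t)\}\le3\sigma\sqrt t$ for all $t$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:path} and~\ref{app:max}. Together they give the proposition with $C=(1+1/\beta)^K(3\sigma+2)$. \done

{\em Remark 1:} Balance is also necessary when $\ve 0\in\mathfrak X$, as stated in \cite[Proposition~3]{KW}. For any scheduler that chooses $\ve x(t)$ from $\mathcal F_t$ and $\cq(t)$, let $\ve s_c(t)=t^{-1}\sum_{\tau\le t}\EE\{\ve x(\tau)\mid\cq(\tau)=c\}\in\Lambda$. By \eqref{eq:Q},
\[
\EE\{\ve Q(t+1)\}/t=\cA\ve R-\sum_cf_c\,\oB(c)\,\ve s_c(t).
\]
Under sublinear stability, any limit point of $(\ve s_c(t))_c$ solves \eqref{eq:bal}.

{\em Remark 2:} An example from \cite{JW}, recalled in \cite{KW}, shows that the order $\sqrt t$ cannot be improved in general. Let queue 1 have Bernoulli$(1/2)$ arrivals. SA 1 moves a packet from queue 1 to queue 2 or 3 according to a fair $\pm1$ coin, and SA 2 removes one packet from each of queues 2 and 3. The vector $\ve s=(1/2,1/4)^\tran$ solves \eqref{eq:bal}. Under any scheduler, $Q_1+Q_2+Q_3$ is at least the absolute value of the sum of the coins of all arrived packets, whose mean has order $\sqrt t$.

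\section{The Combined Solution}\label{sec:comb}

The five queues of Section~\ref{sec:inc}, in the order listed there, satisfy \eqref{eq:order}. They form an SPN in which $\mathfrak X$ consists of the seven operations and idling, and $\oB(c)$ is given by Table~\ref{tab:flow}. The equivalence of (a) and (b) below is \cite[Proposition~5]{KW}.

\begin{proposition}\label{prop:cap}
In the setting of Section~\ref{sec:channel}, let $\SCH$ schedule the seven operations. If some $p_i(c)$ is zero, let ties in \eqref{eq:mw} go to a maximizer with the fewest input queues, idling having none. Otherwise any tie-breaking rule is allowed. The following are equivalent.
\begin{itemize}
\item[(a)] The network is sublinearly stable.
\item[(b)] $\ve R$ lies in the block-code capacity region.
\item[(c)] There are $u_{1,c},u_{2,c}\in[0,1]$ such that, for $i=1,2$,
\begin{align}
R_i&\le\sum_cf_c\,p_\vee(c)\,u_{i,c},\label{eq:c1}\\
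R_i&\le\sum_cf_c\,p_i(c)\,(1-u_{j,c}).\label{eq:c2}
\end{align}
\item[(d)] $\ve R$ is balanced.
\end{itemize}
When they hold, the expected largest backlog up to time $t$ is $O(\sqrt t)$.
\end{proposition}

The proof is in Appendix~\ref{app:cap}.

{\em Remark 3:} The tie-breaking rule is imposed only on channels that violate Assumption~3 of \cite{KW}, to which the stability theorem of that paper does not apply. Since \cite{KW} leaves ties unspecified, the scheduler is still an instance of $\SCH$.

\section{Conclusion}\label{sec:concl}

We have reproved the stability and capacity theorems of Kuo and Wang for their own code and scheduler. The stability proof reduces to evaluating \eqref{eq:id} at the last slot blocked by each queue and applying a maximal inequality. It also gives $O(\sqrt t)$ backlog up to the boundary of the region. Rate adaptation and non-i.i.d.\ channel quality, which \cite{KW} examines by simulation, are not treated here.

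\appendices

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $\chi_k(\tau)$ be 1 if queue $k$ blocks slot $\tau$, and 0 otherwise. We claim that
\begin{equation}\label{eq:key}
b_k(\tau)\ \ge\ \beta\,\chi_k(\tau)-\sum_{h<k}\chi_h(\tau).
\end{equation}
In an unblocked slot both sides vanish. In a blocked slot with preferred SA $n$, we have $b_k(\tau)=\oB_{k,n}(\cq(\tau))$, and there are two cases.
\begin{itemize}
\item If $k\notin\cO_n$, then $b_k(\tau)=\oB^{\rm in}_{k,n}(\cq(\tau))\ge\beta\chi_k(\tau)$ by (P).
\item If $k\in\cO_n$, then every blocking queue precedes $k$ by \eqref{eq:order}. The right side is thus at most $-1$, while $b_k(\tau)\ge-1$.
\end{itemize}

Fix $t$. Let $L_k=\sum_{\tau<t}\chi_k(\tau)$, and put
\[
S_k=Z(t)+2+L_1+\dots+L_k\qquad(0\le k\le K).
\]
If $L_k>0$, let $\tau_k$ be the last slot before $t$ that queue $k$ blocks. Exactly $L_k-1$ such slots precede it. Evaluating \eqref{eq:id} at $\tau_k$ and using \eqref{eq:key}, we get
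\[
1>Q_k(\tau_k)\ge-Z(t)+\beta(L_k-1)-\sum_{h<k}L_h .
\]
Hence $\beta L_k\le S_{k-1}$, which is also true if $L_k=0$. It follows that $S_k\le(1+1/\beta)S_{k-1}$, and so $S_K\le(1+1/\beta)^K(Z(t)+2)$.

Finally, at most $L_1+\dots+L_K$ slots before $t$ are blocked, and each has $b_k\le1$. By \eqref{eq:id}, $Q_k(\tau)\le S_K$ for all $\tau\le t$. \done

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

Let $\ve v(\tau)=(\ve q(\tau),\ve w(\tau))\in\mathbb R^{2K}$, and let $\Delta$ denote the increment from $\tau$ to $\tau+1$. The service matrices are bounded and the arrivals have a second moment. Hence $\EE\{\|\Delta\ve v\|^2\mid\mathcal F_\tau\}\le\sigma^2$ for some constant $\sigma$.

Since $\ve x(\tau)$ is determined by $\mathcal F_\tau$ and $\cq(\tau)$, we have $\EE\{\Delta\ve w\mid\mathcal F_\tau\}=\ve 0$. Writing $\ve q=\ve q(\tau)$, equations \eqref{eq:bal}--\eqref{eq:q} give
\begin{align*}
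&\EE\{\ve q^\tran\Delta\ve q\mid\mathcal F_\tau\}\\
&\quad=\sum_cf_c\Big(\ve q^\tran\oB(c)\ve s_c-\max_{\ve x\in\mathfrak X}\ve q^\tran\oB(c)\ve x\Big)\le0,
\end{align*}
because $\ve s_c$ lies in the convex hull of $\mathfrak X$. Expanding the square now yields
\[
\EE\{\|\ve v(\tau+1)\|^2\mid\mathcal F_\tau\}\le\|\ve v(\tau)\|^2+\sigma^2 .
\]
Thus $U_\tau=\|\ve v(\tau)\|^2+\sigma^2(t-\tau)$, $1\le\tau\le t$, is a nonnegative supermartingale with $U_1\le\sigma^2t$.

Ville's maximal inequality \cite{Ville} states that every nonnegative supermartingale satisfies $\prob(\max_\tau U_\tau\ge y)\le\EE\{U_1\}/y$ for $y>0$. Taking $y=\lambda^2$ and integrating, we obtain
\[
\EE\Big\{\max_{\tau\le t}\|\ve v(\tau)\|\Big\}\le\int_0^\infty\min\Big(1,\frac{\sigma^2t}{\lambda^2}\Big)d\lambda=2\sigma\sqrt t .
\]
The lemma follows from $|q_k+w_k|\le\sqrt2\,\|\ve v\|$. \done

\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}

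{\em Step 1: (a) implies (b).} Let the source simulate the arrival process and run the scheme for $\ell$ slots. The first $\lfloor\ell R_i\rfloor$ arrivals of session $i$ are the message packets, and later ones are dummies. For now, reveal the arrival counts and any tie-breaking coins to the clients, so that they can follow the schedule.

By (a) and the law of large numbers, the expected number of message packets that are pending or have not arrived is $o(\ell)$. All others are decoded, by Lemma~\ref{lem:dec}. Repeat each remaining packet uncoded until its client receives it. For session $i$ this takes $1/\sum_cf_cp_i(c)$ slots per packet on average. That number is finite if $R_i>0$, since otherwise every session-$i$ packet would stay pending, contrary to (a).

By Markov's inequality, for any $\epsilon>0$, an extra $\lceil\epsilon\ell\rceil$ slots suffice with probability tending to 1. Fix a realization of the arrivals and coins whose failure probability is at most the average. This gives block codes achieving $\ve R/(1+\epsilon)$. Now let $\epsilon\to0$.

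{\em Step 2: (b) implies (c).} Consider a code of length $\ell$, and measure entropy in packets, so that $H(W(t))\le1$. Let $V_i(t)$ consist of the qualities, the reception sets, and the packets received by $d_i$ before slot $t$. Write $H_c$ and $I_c$ for entropy and mutual information conditioned on $\cq(t)=c$. Define
\[
u_{i,c}=\frac1\ell\sum_{t=1}^{\ell}H_c\big(W(t)\mid M_j,V_j(t)\big)\in[0,1].
\]
The pair $(\cq(t),\rcpt(t))$ is independent of the messages and the past. Given $\cq(t)=c$, slot $t$ reveals $W(t)$ to $d_i$ with probability $p_i(c)$, and to the two clients together with probability $p_\vee(c)$, independently of the messages, the past, and $W(t)$. Along a sequence of codes with vanishing error, Fano's inequality and the chain rule therefore give
\begin{align*}
m_i-o(\ell)&\le I\big(M_i;V_1(\ell+1),V_2(\ell+1)\mid M_j\big)\\
&=\sum_{t,c}f_cp_\vee(c)\,I_c\big(M_i;W(t)\mid M_j,V_1(t),V_2(t)\big)\\
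&\le\ell\sum_cf_cp_\vee(c)\,u_{i,c},\\
m_i-o(\ell)&\le I\big(M_i;V_i(\ell+1)\big)\\
&=\sum_{t,c}f_cp_i(c)\,I_c\big(M_i;W(t)\mid V_i(t)\big)\\
&\le\ell\sum_cf_cp_i(c)\,(1-u_{j,c}).
\end{align*}
In the first chain we bounded the information by $H_c(W(t)\mid M_j,V_j(t))$. In the second we bounded it by $1-H_c(W(t)\mid M_i,V_i(t))$. Divide by $\ell$. Since the $u_{i,c}$ range over a compact set, (c) holds for all achievable pairs and for their limits.

{\em Step 3: (c) implies (d).} Divide $[0,1)$ into intervals $J_c$ of lengths $f_c$. Let $\mu$ and $\mu_i$ be the measures with densities $p_\vee(c)$ and $p_i(c)$ on $J_c$, so that $\mu_i\le\mu$. These measures have no atoms, so every measurable set has subsets of every smaller measure.

We assign disjoint sets $T_n\subseteq[0,1)$ to the seven operations. The $n$-th coordinate of $\ve s_c$ will be the fraction of $J_c$ that lies in $T_n$, which ensures $\ve s_c\in\Lambda$.

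Let $F_i$ occupy a fraction $u_{i,c}$ of each $J_c$, and let $F_i'$ be its complement. Inequalities \eqref{eq:c1} and \eqref{eq:c2} say that $\mu(F_i)\ge R_i$ and $\mu_i(F_j')\ge R_i$. Shrinking $F_1$ and $F_2$ only enlarges their complements, so we may assume
\[
\mu(F_i)=R_i\le\mu_i(F_j'),\qquad i=1,2.
\]
Put
\[
T_{\rm PM}=F_1\cap F_2,\quad T_{{\rm NC}i}=F_i\setminus F_j,\quad E=F_1'\cap F_2'.
\]
Then $F_i=T_{{\rm NC}i}\cup T_{\rm PM}$ and $F_j'=T_{{\rm NC}i}\cup E$ are disjoint unions. Since $\mu(F_i)\le\mu(F_j')$, we have $\mu(T_{\rm PM})\le\mu(E)$. Choose $T_{\rm RC}\subseteq E$ with $\mu(T_{\rm RC})=\mu(T_{\rm PM})$.

The set $G_i=T_{{\rm NC}i}\cup T_{\rm RC}$ has $\mu(G_i)=R_i$. Consequently
\[
\mu_i(E\setminus T_{\rm RC})=\mu_i(F_j')-\mu_i(G_i)\ge(\mu-\mu_i)(G_i)\ge0 .
\]
Choose $D_i\subseteq E\setminus T_{\rm RC}$ with $\mu_i(D_i)=(\mu-\mu_i)(G_i)$, and put $T_{\rm CX}=D_1\cap D_2$ and $T_{{\rm DX}i}=D_i\setminus D_j$. The seven sets are disjoint and satisfy
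\begin{align*}
R_i&=\mu(T_{{\rm NC}i}\cup T_{\rm PM}),\\
\mu(T_{\rm PM})&=\mu(T_{\rm RC}),\\
(\mu-\mu_i)(T_{{\rm NC}i}\cup T_{\rm RC})&=\mu_i(T_{{\rm DX}i}\cup T_{\rm CX}).
\end{align*}
These equations match inflow with outflow in the three rows of Table~\ref{tab:flow}, which is \eqref{eq:bal}.

{\em Step 4: (d) implies (a) and the backlog bound.} By Proposition~\ref{prop:spn}, it suffices to check (P) for each quality $c$.
\begin{itemize}
\item If $p_1(c),p_2(c)>0$, all draining probabilities in Table~\ref{tab:flow} are positive.
\item If $p_1(c)=p_2(c)=0$, then $\oB(c)=0$ and idling is preferred.
\item If $p_i(c)=0<p_j(c)$, only DX$i$ and CX have an input queue with zero draining probability. In $\oB(c)$, the column of DX$i$ is zero and the column of CX equals that of DX$j$. So DX$i$ loses the tie to idling, CX loses it to DX$j$, and neither is preferred. \done
\end{itemize}

\end{document}
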